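\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\EE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf 1}
\begin{document}
\title{The Optimal Moment Order for the Empirical Likelihood\\ Change Point Test in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Piyadi Gamage and Ning (2017) proposed an empirical likelihood ratio test for a change in the coefficients of an AR($p$) model, and gave its extreme value null limit for errors with six finite moments. We prove that the same statistic has this limit when the errors have three finite moments, so that the estimating function may have infinite variance. The number of observations trimmed at each end may grow arbitrarily slowly, and the error variance may be known or unknown. We also prove that the order three is optimal. There is a symmetric error density with $E\{|\ep|^3/\log\log(|\ep|+e^e)\}<\infty$ for which the probability of a false rejection tends to one along a sequence of sample sizes.
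\end{abstract}

\section{Introduction}
Since the work of Page (1954), a basic question about a time series has been whether its parameters stay constant during the period of observation. When the time of a possible change is unknown, a two-sample likelihood ratio is usually maximized over all splits of the sample. The null limit of such a maximum is typically of the extreme value type found by Darling and Erd\H{o}s (1956). Horv\'ath (1993) obtained it for normal observations. Davis, Huang and Yao (1995) obtained it for the Gaussian likelihood ratio in autoregressive models with finite fourth moments, and Cs\"org\H{o} and Horv\'ath (1997) gave a general account. For standardized sums of independent variables, the moment conditions behind this limit were determined by Einmahl (1989) and Dierickx and Einmahl (2018).

The empirical likelihood (EL) of Owen (1988, 1990) and Qin and Lawless (1994) replaces a parametric model by estimating equations. Chuang and Chan (2002) developed it for autoregressions. EL tests for a change were studied by Zou et al.\ (2007), Liu, Zou and Zhang (2008) and Ciuperca and Salloum (2015) for independent data, and by Baragona, Battaglia and Cucina (2013) for time series. Akashi, Dette and Liu (2018) avoided moment conditions on the errors by using a different statistic, built from self-weighted signs, and by trimming a fixed fraction of the sample. In all this work the estimating function has a finite variance, which allows a quadratic expansion of the log likelihood around equal weights. For a mean with infinite variance, Peng (2004) modified the likelihood itself.

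The closest work to ours is Piyadi Gamage and Ning (2017). Their statistic for the AR($p$) model combines the least squares equations with one equation for the mean and one for the error variance. Their Theorem~1 gives the extreme value limit when $2\lfloor n^{1/2}\rfloor$ observations are trimmed at each end and the estimating function has a finite third moment. Because of the variance equation, this requires $E\ep_t^6<\infty$. Even a finite variance of the estimating function would require $E\ep_t^4<\infty$, which excludes the $t_4$ errors used in their simulations.

In this paper we show that the moment order needed by this statistic is exactly three. Below four moments the usual expansion is not available for either of the two log likelihoods in the ratio, and we have no bound on the optimal weights that is uniform in the sample size. We therefore expand both log likelihoods around the weights that solve the mean and variance equations alone. The large part common to both then cancels exactly. Three moments are enough to show that these weights leave the least squares score almost unchanged. With slightly less than three moments, one reweighted observation can dominate the score.

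Section 2 describes the model and Section 3 the statistic. The results are stated in Section 4. Section 5 gives the error distribution that shows optimality, and Section 6 contains a discussion. All proofs are in the Appendix.

\section{Changepoint Problem in AR(p) Model}
We observe $X_{1-p},\dots,X_n$ and write $U_t=(X_{t-1},\dots,X_{t-p})'$. The model is
$$X_t=\begin{cases}\Phi'U_t+\ep_t,& t\le k,\\ \Phi^{*\prime}U_t+\ep_t,& k<t\le n,\end{cases}$$
with unknown $\Phi,\Phi^*\in\mathbb R^p$ and unknown $k$. We test $H_0:\Phi^*=\Phi$ against $H_1:\Phi^*\ne\Phi$. The null model is assumed to satisfy the following condition.

\medskip\noindent\textbf{Assumption A.} The $\ep_t$, $t\in\mathbb Z$, are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. The polynomial $1-\sum_{i=1}^p\Phi_iz^i$ has no zero with $|z|\le1$, and $(X_t)$ is the stationary solution. The random variables $1,X_t,\ep_t^2$ are linearly independent.

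\medskip\noindent The last requirement says that the mean and variance equations are not redundant. Conditioning on $U_t$ shows that it holds whenever the support of $\ep_t$ has at least three points. The matrix $\Sigma=E(U_tU_t')$ is positive definite. The estimating function of Piyadi Gamage and Ning (2017) is
\begin{equation}
g_t(\phi,s)=\big(X_t,\ U_t'(X_t-\phi'U_t),\ (X_t-\phi'U_t)^2-s\big)',
\end{equation}
and $Eg_t(\Phi,\sigma^2)=0$ under $H_0$.

\section{Empirical Likelihood for AR(p) Changepoint Model}
For a set $I$ of $m$ consecutive indices, let
$$\ell_I(\phi,s)=\inf\Big\{-\sum_{t\in I}\log\om_t:\ \om_t>0,\ \sum_{t\in I}\om_t=m,\ \sum_{t\in I}\om_tg_t(\phi,s)=0\Big\},$$
where $\inf\emptyset=\infty$. The EL probabilities are $\om_t/m$. The variance parameter $s$ is common to both parts of the sample. It ranges over $\mathcal S=\{\sigma^2\}$ if the variance is known, and over $\mathcal S=(0,\infty)$ if it is unknown. All our results hold in both cases. Put
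\begin{align*}
Z_{H_0,k}&=2\inf_{\phi\in\mathbb R^p,\ s\in\mathcal S}\big\{\ell_{[1,k]}(\phi,s)+\ell_{(k,n]}(\phi,s)\big\},\\
Z_{H_1,k}&=2\inf_{\phi,\phi^*\in\mathbb R^p,\ s\in\mathcal S}\big\{\ell_{[1,k]}(\phi,s)+\ell_{(k,n]}(\phi^*,s)\big\}.
\end{align*}
The infima are global. For a sequence of integers $1\le k_n\le n/2$, the trimmed statistic is
\begin{equation}
Z_n^*=\max_{k_n\le k\le n-k_n}\{-2\log\Lambda_k\},\qquad -2\log\Lambda_k=Z_{H_0,k}-Z_{H_1,k}.
\end{equation}
We set $-2\log\Lambda_k=0$ if both terms are infinite. No result depends on this convention.

\section{Main Results}
Let $A(x)=(2\log x)^{1/2}$ and $D_p(x)=2\log x+(p/2)\log\log x-\log\Gamma(p/2)$.

\begin{theorem}
Suppose that $H_0$ and Assumption A hold and that $E|\ep_t|^3<\infty$. Let $k_n\to\infty$ and $k_n/n\to0$, and let $u(n)$ satisfy $\log u(n)\sim2\log(n/k_n)$. Then, for every real $x$,
$$\lim_{n\to\infty}P\big\{A(\log u(n))(Z_n^*)^{1/2}\le x+D_p(\log u(n))\big\}=\exp(-e^{-x}).$$
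\end{theorem}

Theorem 1 of Piyadi Gamage and Ning (2017) is the case $E\ep_t^6<\infty$, $k_n=2\lfloor n^{1/2}\rfloor$ and $u(n)\sim n/4$. The proof compares the EL ratio with the quadratic form
$$Q_k=\frac{n}{\sigma^2k(n-k)}\bigg|\Sigma^{-1/2}\Big(\sum_{t=1}^kU_t\ep_t-\frac kn\sum_{t=1}^nU_t\ep_t\Big)\bigg|^2 .$$
The comparison also covers a known change location and proportional trimming.

\begin{theorem}
Suppose that $H_0$ and Assumption A hold, that $E|\ep_t|^3<\infty$ and that $k_n\to\infty$. Then
$$\max_{k_n\le k\le n-k_n}\frac{|-2\log\Lambda_k-Q_k|}{(1+Q_k)^{3/2}}\to0\quad\text{in probability.}$$
In particular, $-2\log\Lambda_k$ converges in distribution to $\chi^2_p$ whenever $\min(k,n-k)\to\infty$. If $k_n/n\to\theta\in(0,1/2)$, then $Z_n^*$ converges in distribution to $\sup_{\theta\le x\le1-\theta}|\mathbb B^0(x)|^2/\{x(1-x)\}$, where $\mathbb B^0$ is a $p$-dimensional Brownian bridge.
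\end{theorem}

The next theorem shows that the third moment cannot be weakened even by an iterated logarithm.

\begin{theorem}
There are a symmetric error density with
$$E\frac{|\ep_t|^3}{\log\log(|\ep_t|+e^e)}<\infty$$
and integers $n_i\to\infty$ with the following property. For every $p$ and $\Phi$ as in Assumption A and every $k_n=o(n^{3/5})$, under $H_0$,
$$Z_{n_i}^*/\log\log n_i\to\infty\quad\text{in probability.}$$
Hence the test based on Theorem 1 rejects the true null hypothesis with probability tending to one along $(n_i)$, at every nominal level.
\end{theorem}

\begin{remark}
The errors in Theorem 3 have finite moments of every order $q<3$, and the trimming $k_n=2\lfloor n^{1/2}\rfloor$ is covered. So the condition $E|\ep_t|^q<\infty$ guarantees the extreme value limit of the original statistic if and only if $q\ge3$.
\end{remark}

\begin{remark}
Bounded trimming is not possible in general. If the errors are unbounded above and $k$ is fixed, then $X_1,\dots,X_k$ are all positive with a positive probability that does not depend on $n$. On this event $Z_{H_0,k}=Z_{H_1,k}=\infty$.
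\end{remark}

\section{An Error Distribution for Which the Test Fails}
Let $w_1=2$, $\nu_i=\exp\exp(w_i^8)$ and $w_{i+1}=\exp(\nu_i)$. Let $\Theta$ be a random variable with
\begin{equation}\label{law}
P(\Theta=\nu_i^{1/6}/w_i)=\frac1{\nu_i},\qquad P(\Theta=w_i^3\nu_i^{1/3})=\frac1{w_i^2\nu_i},\qquad i\ge1,
\end{equation}
and with the remaining mass at 1. Let $\xi$ be independent of $\Theta$ and uniform on $[-2c_0,-c_0]\cup[c_0,2c_0]$, where $c_0$ is chosen so that $E\xi^2\Theta^2=1$. The errors in Theorem 3 are independent copies $\ep_t=\xi_t\Theta_t$ of $\xi\Theta$. The two atoms with index $i$ contribute $O(1/w_i)$ to the expectation in that theorem, so it is finite.

The following calculation is only a guide to the proof. Suppose that the sum of the first $k$ squared errors falls short of $k\sigma^2$ by $\Delta$, because a rare large value has not yet appeared. The likelihood can make up the shortfall by tilting all weights, at a cost of about $\Delta^2/k$. It can also give weight $\Delta/y^2$ to one error of size $y$, at a cost of about $\Delta/y^2$. The second way is cheaper once $y^2$ exceeds $k/\Delta$. It moves the least squares score by about $\Delta/y$, which can be almost $\Delta^{3/2}k^{-1/2}$. This is negligible compared with $k^{1/2}$ when $\Delta=o(k^{2/3})$, which is the rate that a third moment provides. In \eqref{law} the second atom creates the shortfall and the first atom supplies $y$.

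\section{Discussion}
The EL change point test keeps its extreme value calibration for all error distributions that satisfy Assumption A and have a finite third moment. These include the Student distributions with more than three degrees of freedom. No lower moment order gives the same guarantee, and the proof of Theorem 3 traces the failure to the variance equation.

Theorem 3 concerns a class of distributions. It does not say that the test fails for each distribution with an infinite third moment. Our example has very irregular tails, and we leave open what happens for regularly varying tails with index in $(2,3]$. The results are asymptotic, and we have not studied the accuracy of the approximation in finite samples.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Throughout, $H_0$ and Assumption A hold. Constants $C$ depend only on $\Phi$ and the error distribution, and $|\cdot|$ is the Euclidean or operator norm. By rescaling we take $\sigma=1$. Put $V_t=\Sigma^{-1/2}U_t$, $\beta=\Sigma^{1/2}\Phi$ and $h=\Sigma^{1/2}(\phi-\Phi)$. Then $EV_t=0$, $EV_tV_t'=\Id$ and $X_t=\ep_t+\beta'V_t$, and the residual is $e_t=\ep_t-h'V_t$. We write $\ell_I(h,s)$ for $\ell_I(\phi,s)$.

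\emph{Weights} on a set $I$ of $m$ indices are positive numbers with sum $m$. Sums without a range are over $I$. With $\rho(x)=x-1-\log x\ge0$, define
$$\EE(\om)=-\sum\log\om_t=\sum\rho(\om_t),\qquad G(\om)=m^{-1}\sum\om_tV_tV_t' .$$
We call $\EE(\om)$ the \emph{cost} of $\om$, and we call $\om$ \emph{feasible for $(h,s)$} if it satisfies the constraints defining $\ell_I(h,s)$. These constraints are equivalent to
\begin{equation}\label{feas}
\sum\om_tX_t=0,\qquad \sum\om_tV_t\ep_t=mG(\om)h,\qquad \sum\om_t\ep_t^2=m\{s+h'G(\om)h\}.
\end{equation}
Any two weight vectors satisfy
\begin{equation}\label{ident}
\EE(\om)-\EE(\om^0)=\sum\rho(\om_t/\om_t^0)-\sum\om_t(1/\om_t^0-1).
\end{equation}
We prove seven lemmas and then the theorems.

\begin{lemma}\label{elem}
(a) If $r_t>0$ and $K=\sum\rho(r_t)$, then
$$\sum|r_t-1||z_t|\le\Big(2K\sum|z_t|^2\Big)^{1/2}+2K\max|z_t|.$$
In (b) and (c), let the vectors $z_t$ satisfy $|z_t|\le C$ and $\sum z_tz_t'\ge C^{-1}N\,\Id$.

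(b) For each vector $y$ there are numbers $x_t$ with $\sum x_tz_t=y$, $\max|x_t|\le C|y|/N$ and $\sum x_t^2\le C|y|^2/N$.

(c) If $1/\om_t=1+\theta'z_t>0$, $K=\sum\rho(\om_t)\le N^{1/2}$ and $N$ is large, then $|\theta|\le C(K/N)^{1/2}$.
\end{lemma}
\begin{proof}
We have $\rho(r)\ge(r-1)^2/\{2\max(1,r)\}$. Hence $|r-1|\le\{2\rho(r)\}^{1/2}+2\rho(r)$, and (a) follows from the Cauchy--Schwarz inequality. For (b), take $x_t=z_t'(\sum z_lz_l')^{-1}y$. For (c), the bound $\rho(1/(1+\gamma))\ge C^{-1}\min(\gamma^2,1)$ gives $K\ge C^{-1}N|\theta|^2/(1+|\theta|^2)$.
\end{proof}

From here until the proof of Theorem 3 we assume $E|\ep_t|^3<\infty$. Put
$$M_t=(1+|V_t|)(1+|\ep_t|),\qquad f_t=(1,X_t,\ep_t^2)',\qquad \chi_t=\ind\{M_t\le B\},$$
where the constant $B$ is so large that $E\chi_tf_tf_t'$ is positive definite. Since $V_t$ and $\ep_t$ are independent, $EM_t^3<\infty$. Fix a twice continuously differentiable function $\psi$ with $\psi(x)=-x/(1+x)$ for $x\ge-3/4$ and $\psi(x)=0$ for $x\le-1$.

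A \emph{window} is a set $J$ of $N$ consecutive integers. A \emph{segment} of $J$ is an initial or final part $I$ of $J$ with $m\ge N/2$ elements. Write $\bar\ep_t=\ep_t\ind\{|\ep_t|\le N^{1/12}\}$. The window is \emph{regular} if the following bounds hold for all its segments, with a large fixed constant $C_0$.
\begin{enumerate}
\item[(R1)] $\max M_t\le N^{1/3}$, \ $\sum M_t^3\le C_0N$ \ and \ $\sum\chi_tf_tf_t'\ge C_0^{-1}N\,\Id$.
\item[(R2)] $|\sum X_t|+|\sum V_t\ep_t|\le N^{1/2}\log N$.
\item[(R3)] $|\sum(\ep_t^2-1)|\le N^{2/3}$ \ and \ $\sum(\ep_t^2\ind\{|\ep_t|\le N^{1/4}\}-1)\le N^{0.64}$.
\item[(R4)] $|\sum(V_tV_t'-\Id)|+|\sum(V_tV_t'\ep_t^2-\Id)|+|\sum V_t\ep_tX_t|\le N^{3/4}$.
\item[(R5)] $|\sum f_tV_t'\bar\ep_t|+|\sum(V_tV_t'\bar\ep_t^{\,2}-\Id)|\le C_0N^{11/12}$.
\item[(R6)] $\sup_{|c|\le N^{-1/3}}|\sum V_t\ep_t\psi(c\ep_t^2)|\le N^{0.45}$.
\end{enumerate}
With maxima taken over the segments of $[1,n]$, let
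$$\zeta_n=n^{-2/3}\max_I\Big|\sum(\ep_t^2-1)\Big|,\qquad \Xi_n=n^{-1/2}\max_I\Big(\Big|\sum X_t\Big|+\Big|\sum V_t\ep_t\Big|\Big).$$

\begin{lemma}\label{reg}
Almost surely, $[1,2^j]$ and $(-2^j,0]$ are regular for all large $j$. Moreover, $[1,n]$ is regular with probability tending to one, $\zeta_n=o_P(1)$ and $\Xi_n=O_P(1)$.
\end{lemma}
\begin{proof}
The ergodic theorem, applied in both directions of time, gives (R1). The Marcinkiewicz--Zygmund law with exponent $3/2$ gives the first part of (R3) and $\zeta_n\to0$.

For the rest we use a standard projection argument; see Wu (2007). Let $Y_t=P(V_t)F(\ep_t)$, where $P$ is a fixed polynomial. Take $r=2$ if $P$ has degree at most one, and $r=3/2$ if it has degree two. The moving average coefficients of $X_t$ decay geometrically. So there is $\varrho<1$ such that replacing $\ep_{t-i}$ by an independent copy changes $Y_t$ by at most $C\varrho^i\|F(\ep_t)\|_r$ in $L^r$. The same bound holds for $E(Y_t|\mathcal F_{t-i})-E(Y_t|\mathcal F_{t-i-1})$, where $(\mathcal F_t)$ is the filtration of the errors. For fixed $i$ these are martingale differences in $t$. Applying the inequalities of Doob and von Bahr--Esseen and summing over $i\ge0$, we get
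\begin{equation}\label{max}
\Big\|\max_I\Big|\sum(Y_t-EY_t)\Big|\Big\|_r\le CN^{1/r}\|F(\ep_t)\|_r .
\end{equation}
Thus $\Xi_n=O_P(1)$, and (R2) fails with probability $O(\log^{-2}N)$.

Each remaining bound fails with probability at most $CN^{-\kappa}$ for some $\kappa>0$, by \eqref{max} and Markov's inequality. For (R3), the summands have nonpositive mean and $\|\ep_t^2\ind\{|\ep_t|\le N^{1/4}\}\|_2\le CN^{1/8}$. In (R4) all summands are centered, and the bound in $L^{3/2}$ is $CN^{2/3}$; here we use \eqref{max} with $r=3/2$, which is also valid for degree one. In (R5) the summands have means $O(N^{-1/12})$, and the right side of \eqref{max} is $O(N^{3/4})$. The supremum in (R6) is at most
$$\int_{|c|\le N^{-1/3}}\Big|\sum V_t\ep_t^3\psi'(c\ep_t^2)\Big|\,dc.$$
The summands are centered, and $|\psi'(x)|\le C/(1+x^2)$ gives $\|\ep_t^3\psi'(c\ep_t^2)\|_2\le C|c|^{-3/4}$. So the maximum of the integral over $I$ has mean $O(N^{5/12})$. The Borel--Cantelli lemma completes the proof.
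\end{proof}

We need two more quantities for a window $J$. The first measures the shortfall of the squared errors:
$$d_J=N^{-2/3}\max_I\Big(\sum(1-\ep_t^2)\Big)^+ .$$
For the second, represent $\ep_t$ as a nondecreasing function of $v_t$, where the $v_t$ are independent and uniform on $(0,1)$. Let $\alpha_J$ be the smallest number $\alpha\ge1$ such that
\begin{equation}\label{alpha}
|V_{t_1}|+\dots+|V_{t_i}|\le\alpha i,\qquad 1\le i\le m,
\end{equation}
whenever $t_1,\dots,t_m$ lists a segment of $J$ in increasing or in decreasing order of $v_t$.

\begin{lemma}\label{mom}
There are constants $\eta_N$ with $\sum_j\eta_{2^j}^2<\infty$ such that $\|\alpha_J\|_{5/2}\le C$ and $\|\alpha_Jd_J\|_{5/2}\le C\eta_N$.
\end{lemma}
\begin{proof}
Let $Y_t=\ep_t^2\ind\{|\ep_t|\le N^{1/3}\}$ and $\eta_N=N^{1/3}(1-EY_t)+N^{-1/6}(EY_t^2)^{1/2}$. Summing geometric series under the expectation shows that both $N^{1/3}(1-EY_t)$ and $N^{-1/3}EY_t^2$ have sums at most $CE|\ep_t|^3$ over $N=2^j$. Hence $\sum_j\eta_{2^j}^2<\infty$. Since $Y_t\ge0$, we have $E\exp\{\lambda(EY_t-Y_t)\}\le\exp(\lambda^2EY_t^2/2)$ for $\lambda\ge0$. Doob's inequality, applied from each end of $J$, gives
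$$P\Big\{\max_I\sum(EY_t-Y_t)>x\Big\}\le2\exp\{-x^2/(2NEY_t^2)\}.$$
So $\|d_J\|_r\le C_r\eta_N$ for every $r<\infty$. By H\"older's inequality it remains to show that $\|\alpha_J\|_r\le C_r$ for $r<3$.

We treat initial segments and increasing order; the other three cases are the same. Let $l$ range over the integers with $1\le2^l\le2N$, and put
$$B_1=\max_l2^{-l}\sum_{t\in J}|V_t|\ind\{v_t\le2^l/N\}.$$
The sum here is at most $2^lN^{-1}\sum_{t\in J}|V_t|$ plus a sum of martingale differences. By the Burkholder--Rosenthal inequality, the latter has $L^3$ norm at most $C2^{l/2}$. Hence $\|B_1\|_3\le C$.

Let $q_l$ be the number of $t$ among the first $\lceil N/2\rceil$ points of $J$ with $v_t\le2^{l-1}/N$, and put $B_2=\max_l2^l/(1+q_l)$. The variable $q_l$ is binomial with mean at least $2^{l-2}$, so $P(q_l\le2^{l-3})\le\exp(-2^{l-5})$. Thus every moment of $B_2$ is bounded uniformly in $N$.

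Given $i$, take the least $l\ge0$ with $v_{t_i}\le2^l/N$. The left side of \eqref{alpha} is at most $2^lB_1$. If $l\ge1$, then $i\ge1+q_l\ge2^l/B_2$. So \eqref{alpha} holds with $\alpha=B_1(1+B_2)$, and H\"older's inequality finishes the proof.
\end{proof}

Next we consider the problem without the least squares equations. Let
$$R_I(s)=\inf\Big\{\EE(\om):\ \sum\om_tX_t=0,\ \sum\om_t\ep_t^2=ms\Big\},\qquad \hat s_I=m^{-1}\sum\ep_t^2 .$$

\begin{lemma}\label{red}
Let $I$ be a segment of a regular window $J$, with $N$ large. Then $R_I(\hat s_I)\le C(\sum X_t)^2/N$, and
$$R_I(s)\le C\{N^{0.28}+N^{1/3}d_J^2+N(s-1)^2\}\qquad\text{for }|s-1|\le N^{-1/4}.$$
\end{lemma}
\begin{proof}
The constraints read $\sum\om_tf_t=(m,0,ms)'$. For the first claim, start from $\om_t=1$ and correct the weights with $\chi_t=1$ by Lemma \ref{elem}(b).

For the second, note that at most $C_0N^{1/4}$ indices have $|\ep_t|>N^{1/4}$. Give them a common value $\om_t=\vartheta\in[1/N,1]$, and put $\om_t=1$ elsewhere. For $\vartheta=1/N$, (R1) and (R3) give $\sum\om_t\ep_t^2-m\le2N^{0.64}$. So either $\vartheta=1$ or an intermediate value of $\vartheta$ gives
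$$-N^{2/3}d_J\le\sum\om_t\ep_t^2-m\le2N^{0.64}.$$
Then $\sum\rho(\om_t)\le CN^{1/4}\log N$ and $|\sum\om_t-m|+|\sum\om_tX_t|\le CN^{7/12}$. The error $y$ in the constraints therefore satisfies $|y|\le C(N^{0.64}+N^{2/3}d_J+N|s-1|)=o(N)$. Lemma \ref{elem}(b) removes it at an additional cost of at most $C|y|^2/N$.
\end{proof}

The next two lemmas are deterministic. They use the following setting, in which $\delta_0$ is a sufficiently small constant.

\medskip\noindent\textbf{Setting S.} The set $I$ is a segment of a regular window $J$. The weights $\om^0$ on $I$ have cost $R$ and satisfy
\begin{equation}\label{base}
\sum\om_t^0X_t=0,\qquad\sum\om_t^0\ep_t^2=ms_0,\qquad 1/\om_t^0=1+aX_t+c(\ep_t^2-s_0)
\end{equation}
for some $a,c,s_0$. The number $\tau\ge N^{-1/20}$ satisfies
\begin{equation}\label{tau}
R\,(N^{-1/3}+|s_0-1|)\le\tau,\qquad \delta:=\alpha_J\tau^{1/2}\le\delta_0 .
\end{equation}

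\noindent In this setting $N^{-1/40}\le\tau^{1/2}\le\delta$, so $N$ is large. Write $b_t=aX_t-cs_0$, so that $1/\om_t^0=1+b_t+c\ep_t^2$. Lemma \ref{elem}(c), applied to the $f_t$ with $\chi_t=1$, gives
\begin{equation}\label{mult}
|a|+|c|+|cs_0|\le C\tau^{1/2}N^{-1/3},\qquad |b_t|\le C\tau^{1/2}N^{-1/3}M_t\le C\tau^{1/2}.
\end{equation}
The term $c\ep_t^2$ need not be small, and $\om_t^0$ may be very large. The main step is to show that this has little effect on the score.

\begin{lemma}\label{key}
In Setting S,
$$\Big|\sum(\om_t^0-1)V_t\ep_t\Big|\le C\delta N^{1/2},\qquad \sum(\om_t^0-1)^2|V_t\ep_t|^2\le C\delta^2N .$$
\end{lemma}
\begin{proof}
\emph{Large weights.} Let $\mathcal H=\{t:\om_t^0>4\}$ and $\mathcal H'=\{t:\om_t^0>2\}$. We first prove
\begin{equation}\label{top}
\sum_{t\in\mathcal H}\om_t^0|V_t\ep_t|\le C\delta N^{1/2}.
\end{equation}
Assume that $\mathcal H$ is not empty. By \eqref{mult}, $c<0$ and $1/4\le|c|\ep_t^2\le2$ on $\mathcal H'$. Put $\Omega=\sum_{t\in\mathcal H'}\om_t^0$. Since $\rho(x)\ge x/7$ for $x\ge2$, we have $\Omega\le7R$. Since $c<0$, we have $1-\om_t^0\le|b_t|$ for all $t$. Therefore
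\begin{align*}
\frac{\Omega}{8|c|}\le\sum(\om_t^0-1)^+\ep_t^2&\le m(s_0-1)+\sum(1-\ep_t^2)+\sum|b_t|\ep_t^2\\
&\le CN(|s_0-1|+N^{-1/3}).
\end{align*}
Multiplying the two bounds and using \eqref{tau}, we get
\begin{equation}\label{Om}
\Omega|c|^{-1/2}\le C(\tau N)^{1/2}.
\end{equation}

We now show that the large weights are almost monotone in $\ep_t$. List $I$ as $t_1,t_2,\dots$ in decreasing order of $v_t$, and let $t_i\in\mathcal H$ with $\ep_{t_i}>0$. Since $|a|\ep_{t_i}\le1/4\le|c|\ep_{t_i}^2$, the function $ax+cx^2$ decreases on $[\ep_{t_i},\infty)$. Put $\kappa=2|a||\beta|\alpha_J$. For $l\le i$, by \eqref{mult} and \eqref{alpha},
$$1/\om_{t_l}^0-1/\om_{t_i}^0\le|a||\beta|(|V_{t_l}|+|V_{t_i}|)\le\min(1/4,\kappa i).$$
In particular $t_1,\dots,t_i\in\mathcal H'$. If $\kappa i>1/\om_{t_i}^0$, each of these $i$ weights would be at least $1/(2\kappa i)$, and so $\kappa\Omega\ge1/2$. This is impossible, because $\kappa\Omega\le C\alpha_J\tau^{3/2}\le C\delta_0$. Hence $\kappa i\le1/\om_{t_i}^0$, and consequently
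$$\om_{t_i}^0\le2\mu_i,\qquad\text{where }\mu_i=\min_{l\le i}\om_{t_l}^0 .$$
Let $i^*$ be the largest such $i$. The sequence $\mu_i$ is nonincreasing, so summation by parts and \eqref{alpha} give
$$\sum_{t\in\mathcal H,\ \ep_t>0}\om_t^0|V_t|\le2\sum_{i\le i^*}\mu_i|V_{t_i}|\le2\alpha_J\sum_{i\le i^*}\mu_i\le2\alpha_J\Omega .$$
Negative errors are treated in the same way, using increasing order. Since $|\ep_t|\le(2/|c|)^{1/2}$ on $\mathcal H$, \eqref{top} follows from \eqref{Om}.

\emph{The other weights.} Outside $\mathcal H$ we have $|\om_t^0-1|^6\le C\rho(\om_t^0)$. By H\"older's inequality,
$$\sum_{t\notin\mathcal H}(\om_t^0-1)^2|V_t\ep_t|^2\le CR^{1/3}\Big(\sum M_t^3\Big)^{2/3}\le CN^{7/9}.$$
Together with \eqref{top}, this proves the second claim.

Outside $\mathcal H$ we also have $\om_t^0-1=\psi(c\ep_t^2+b_t)$. As $\psi$ is bounded, \eqref{top} reduces the first claim to a bound on $\sum V_t\ep_t\psi(c\ep_t^2+b_t)$, summed over all of $I$. The derivatives $\psi'$ and $\psi''$ are bounded and $\psi'(0)=-1$, so $|\psi'(x)+1|\le C|x|^{1/2}$ and
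$$\psi(c\ep_t^2+b_t)=\psi(c\ep_t^2)-b_t+O\big(b_t^2+|b_t||c|^{1/2}|\ep_t|\big).$$
Multiply by $V_t\ep_t$ and sum. By (R6), the first term contributes at most $N^{0.45}$. By (R2), (R4) and \eqref{mult}, the second contributes at most $CN^{5/12}$. The remainder contributes at most $C(\tau N^{-2/3}+\tau^{3/4}N^{-1/2})\sum M_t^3$. Each of these is at most $C(\tau N)^{1/2}$.
\end{proof}

\begin{lemma}\label{one}
In Setting S, write $W=m^{-1/2}\sum V_t\ep_t$ and $u=m^{1/2}h$.

(a) Let $\om$ be feasible for some $(h,s)$, with $\EE(\om)\le2\tau N^{1/3}$, and put $K=\sum\rho(\om_t/\om_t^0)$. Then
\begin{align*}
\EE(\om)&\ge R-mc(s-s_0)+K-C\delta,\\
|u-W|&\le(2K)^{1/2}+C\delta(1+|W|+K).
\end{align*}

(b) If $|u|\le\log^2N$, then $2\ell_I(h,s_0)\le2R+|u-W|^2+C\delta(1+|u|^2+|W|^2)$.
\end{lemma}
\begin{proof}
By \eqref{feas}, \eqref{ident} and \eqref{base}, every $\om$ that is feasible for $(h,s)$ satisfies
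\begin{equation}\label{exact}
\EE(\om)=R+K-mc(s-s_0)-mc\,h'G(\om)h .
\end{equation}
By (R1), $\max|V_t|^2\le N^{2/3}$ and $\sum|V_t|^4\le CN^{4/3}$. So Lemma \ref{elem}(a) and (R4) give
\begin{equation}\label{G}
|G(\om)-\Id|\le C(N^{-1/6}+\tau)\le C\delta\qquad\text{whenever }\EE(\om)\le2\tau N^{1/3}.
\end{equation}
This applies to $\om^0$ as well.

(a) Lemma \ref{elem}(a), (R1) and (R2) give $|\sum\om_tV_t\ep_t|\le CN^{2/3}$. Hence $|h|\le CN^{-1/3}$ by \eqref{feas} and \eqref{G}. By \eqref{mult}, the last term of \eqref{exact} is at most $C\delta$ in absolute value. This proves the first inequality.

For a unit vector $q$, put $z_t=m^{-1/2}\om_t^0q'V_t\ep_t$. Lemma \ref{key}, (R1) and (R4) give
$$\Big|\sum z_t-q'W\Big|\le C\delta,\qquad\sum z_t^2\le1+C\delta,\qquad\max|z_t|\le C\delta .$$
By \eqref{feas}, $q'G(\om)u=\sum(\om_t/\om_t^0)z_t$. Lemma \ref{elem}(a) now yields $|G(\om)u-W|\le(2K)^{1/2}+C\delta(1+K)$. The second inequality follows from \eqref{G}.

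(b) We look for feasible weights of the form $\om_t=\om_t^0+x_t$, where
$$x_t=m^{-1/2}(\chi_tf_t'\theta_1+\bar\ep_tV_t'\theta_2).$$
With $\tilde f_t=(1,X_t,e_t^2)'$, the constraints for $(h,s_0)$ form the linear system
$$\frac1m\begin{pmatrix}\sum\chi_t\tilde f_tf_t'&\sum\tilde f_tV_t'\bar\ep_t\\[2pt] \sum\chi_te_tV_tf_t'&\sum V_tV_t'e_t\bar\ep_t\end{pmatrix}\begin{pmatrix}\theta_1\\ \theta_2\end{pmatrix}=\begin{pmatrix}y_1\\y_2\end{pmatrix},$$
where $y_1=m^{-1/2}(0,0,\sum\om_t^0(\ep_t^2-e_t^2))'$ and $y_2=-m^{-1/2}\sum\om_t^0V_te_t$.

Since $|h'V_t|\le1$, we have $|e_t-\ep_t|+|e_t^2-\ep_t^2|\le3|h|M_t$. By (R1), replacing $e_t$ with $\ep_t$ changes the matrix by $O(|h|)$. So, by (R1) and (R5), the upper left block has a bounded inverse and the lower left block is bounded. The upper right block is $O(\delta)$ and the lower right block is $\Id+O(\delta)$.

Put $L_0=1+|u|+|W|\le C\log^2N$. Lemma \ref{key} and \eqref{G} give $y_1=O(N^{-1/2}L_0^2)=O(\delta)$ and $y_2=u-W+O(\delta L_0)$. The system therefore has a solution with $\theta_1=O(\delta L_0)$ and $\theta_2=u-W+O(\delta L_0)$. It follows that
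$$\sum x_t^2\le|u-W|^2+C\delta L_0^2,\qquad\max|x_t|\le CL_0N^{-1/6}\le C\delta .$$
If $x_t\ne0$, then $|\ep_t|\le N^{1/12}$, and so $\om_t^0=1+O(\delta)$ by \eqref{mult}. Hence $0<\om_t\le2\om_t^0$ for all $t$, and $2K\le(1+C\delta)\sum x_t^2$. Finally $m|c|h'G(\om)h\le C|c||u|^2\le C\delta$, and \eqref{exact} proves (b).
\end{proof}

We now combine the two parts of the sample. Given $k$, let $I_1$ be the shorter of $[1,k]$ and $(k,n]$, and let $I_2$ be the other. Their lengths are $m_1\le m_2$. Let $N_1$ be the power of two with $N_1/2<m_1\le N_1$; we call it the \emph{scale} of $k$. Then $I_1$ is a segment of $J_1=[1,N_1]$ or of $J_1=(n-N_1,n]$. Also $I_2$ is a segment of $J_2=[1,n]$, and we put $N_2=n\ge N_1$. With a large constant $C_1\ge1$, define
\begin{gather*}
\tau_*=N_1^{-1/20}+d_{J_1}^2+\zeta_n^2(N_1/n)^{2/3},\qquad\tau_1=C_1\tau_*,\qquad\tau_2=\tau_1+C_1\zeta_n^2,\\
\delta_j=\alpha_{J_j}\tau_j^{1/2},\qquad\delta_*=\delta_1+(m_1/n)^{1/2}\delta_2,\\
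W_j=m_j^{-1/2}\sum_{t\in I_j}V_t\ep_t,\qquad L=1+|W_1|+|W_2| .
\end{gather*}
All these quantities depend on $k$, and $\max_k$ means the maximum over $k_n\le k\le n-k_n$. Note that $\max_k|W_2|\le2^{1/2}\Xi_n=O_P(1)$ and
\begin{equation}\label{Q}
Q_k=\big|(m_2/n)^{1/2}W_1-(m_1/n)^{1/2}W_2\big|^2\le L^2 .
\end{equation}

\begin{lemma}\label{two}
Let $k_n\to\infty$. Then $\max_k(\delta_1+\delta_2)=o_P(1)$. With probability tending to one, for all $k\in[k_n,n-k_n]$, both $Z_{H_0,k}$ and $Z_{H_1,k}$ are finite and
$$-C\delta_*L^3-r_n\le-2\log\Lambda_k-Q_k\le C\delta_*L^2+r_n ,$$
where $r_n=C\max_k\delta_2(1+|W_2|^2)=o_P(1)$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{d1}
\delta_1\le C\alpha_{J_1}\{N_1^{-1/40}+d_{J_1}+\zeta_n(N_1/n)^{1/3}\}.
\end{equation}
There are two windows $J_1$ for each scale $N_1\in[k_n,n]$. By Lemma \ref{mom}, the sum of $\alpha_{J_1}^2(N_1^{-1/20}+d_{J_1}^2)$ over these windows has mean tending to zero, and the sum of $\alpha_{J_1}(N_1/n)^{1/3}$ has bounded mean. Since $\zeta_n=o_P(1)$, we get $\max_k\delta_1=o_P(1)$. Also $\delta_2\le\alpha_{[1,n]}(\delta_1+C\zeta_n)$, so $\max_k\delta_2=o_P(1)$.

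By this, Lemma \ref{reg} and stationarity, we may work on the event that all the windows are regular, $\max_k\max(\delta_1,\delta_2)\le\delta_0$ and $\Xi_n\le\log k_n$. On this event $L\le C\log N_1$. Fix $k$.

\emph{Step 1: the base weights.} Minimize the total cost of weights on $I_1$ and $I_2$, subject to two requirements: the weighted mean of $X_t$ is zero on each part, and the weighted means of $\ep_t^2$ on the two parts have a common value in $\mathcal S$. These constraints are linear, and they can be met by Lemma \ref{red}. The cost has compact sublevel sets in the open positive orthant, so the minimum is attained. Let $s_0$ be the common value at the minimum, and let $R_1,R_2$ be the two costs. By the Lagrange multiplier rule, the minimizing weights on $I_j$ have the form \eqref{base} with multipliers $a_j,c_j$. The constant term in \eqref{base} equals 1, as one sees on multiplying by $\om_t^0$ and summing. If the variance is unknown, then $m_1c_1+m_2c_2=0$. Thus in both cases
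\begin{equation}\label{cancel}
(m_1c_1+m_2c_2)(s-s_0)=0\qquad\text{for all }s\in\mathcal S .
\end{equation}

We check that Setting S holds on $I_j$ with $\tau=\tau_j$. If the variance is known, then $s_0=1$, and this follows from Lemma \ref{red} and $d_{J_2}\le\zeta_n$. If it is unknown, compare with $s=\hat s_{I_2}$, for which $|s-1|\le2\zeta_nn^{-1/3}$. Lemma \ref{red} gives
\begin{equation}\label{RR}
R_1+R_2\le R_{I_1}(\hat s_{I_2})+C\Xi_n^2\le C\tau_*N_1^{1/3}.
\end{equation}
By Lemma \ref{elem}(c), $|b_t|\le C\tau_*^{1/2}N_j^{-1/3}M_t\le1/2$ on $I_j$. One of the multipliers $c_j$ is nonnegative. On that part $\om_t^0\le1+2|b_t|$, so (R1) and (R3) give $s_0\le1+CN_j^{-1/3}$. The other multiplier is nonpositive. On that part $\om_t^0\ge1-|b_t|$, so $s_0\ge1-CN_j^{-1/3}$. Hence $|s_0-1|\le CN_1^{-1/3}$. The constants here do not depend on $C_1$, so \eqref{tau} holds on both parts if $C_1$ is large enough.

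\emph{Step 2: upper bounds.} Write $u_j=m_j^{1/2}h_j$. Apply Lemma \ref{one}(b) first with $u_j=W_j$. Then apply it with $h_1=h_2=n^{-1}\sum_{t=1}^nV_t\ep_t$. For this second choice $\sum_j|u_j-W_j|^2=Q_k$, $|u_1|\le L$ and $|u_2|\le|W_2|+(m_1/n)^{1/2}|W_1|$. We obtain
\begin{equation}\label{up}
\begin{aligned}
Z_{H_1,k}&\le2(R_1+R_2)+C\delta_*L^2+r_n,\\
Z_{H_0,k}&\le2(R_1+R_2)+Q_k+C\delta_*L^2+r_n .
\end{aligned}
\end{equation}

\emph{Step 3: lower bounds.} By \eqref{up}, it suffices to consider weights $\om^{(j)}$ on $I_j$, feasible for $(h_j,s)$ with $s\in\mathcal S$, whose total cost is at most $R_1+R_2+C\log^2N_1$. We claim that $\EE(\om^{(j)})\le2\tau_jN_j^{1/3}$ for $j=1,2$ and large $n$. If the variance is unknown, this follows from \eqref{RR}. If it is known, then $\EE(\om^{(j)})\ge R_j-C$ for each $j$. Indeed, this follows from Lemma \ref{one}(a) when $\EE(\om^{(j)})\le2\tau_jN_j^{1/3}$, and it is trivial otherwise. So $\EE(\om^{(j)})\le R_j+C\log^2N_1$ for each $j$, and the claim follows.

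Lemma \ref{one}(a) now applies on both parts, with values $K_1$ and $K_2$. Put $K=K_1+K_2$. By \eqref{cancel},
$$\EE(\om^{(1)})+\EE(\om^{(2)})\ge R_1+R_2+K-C(\delta_1+\delta_2).$$
Since $K\ge0$, we get $Z_{H_1,k}\ge2(R_1+R_2)-C(\delta_1+\delta_2)$.

Suppose next that $h_1=h_2$ and $2K\le Q_k$. Then $m_2^{1/2}u_1=m_1^{1/2}u_2$. By \eqref{Q}, Lemma \ref{one}(a) and the Cauchy--Schwarz inequality,
$$Q_k^{1/2}\le(m_2/n)^{1/2}|u_1-W_1|+(m_1/n)^{1/2}|u_2-W_2|\le(2K)^{1/2}+C\delta_*L^2 .$$
So $2K\ge Q_k-C\delta_*L^3$ whenever $h_1=h_2$. Therefore
$$Z_{H_0,k}\ge2(R_1+R_2)+Q_k-C\delta_*L^3-C\delta_2 .$$
Combining the two lower bounds with \eqref{up} proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem 1:}
\begin{proof}
We use two published results, in which $\mathbb B$ is a standard Brownian motion in $\mathbb R^p$. The first is due to Horv\'ath (1993): as $T\to\infty$,
\begin{equation}\label{DE}
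P\Big\{A(T)\sup_{1\le y\le e^T}y^{-1/2}|\mathbb B(y)|\le x+D_p(T)\Big\}\to\exp(-e^{-x}).
\end{equation}
The second is a special case of Theorem 1.2 of Gou\"ezel (2010). Let $(Y_t)$ be a centered stationary sequence of uncorrelated vectors in $L^3$ with covariance $\Id$. Suppose that, for some $\varrho<1$,
$$|Ee^{i(S+S')}-Ee^{iS}Ee^{iS'}|\le C\varrho^l$$
whenever $S$ and $S'$ are sums $\sum\theta_t'Y_t$, with $|\theta_t|\le1$, over two intervals at distance $l$. Then, on a suitable probability space, $\sum_{t\le m}Y_t-\mathbb B(m)=o(m^{2/5})$ almost surely.

The hypothesis holds for $Y_t=V_t\ep_t$. Indeed, setting to zero all errors up to the end of the earlier interval changes the later sum by at most $C\varrho^l$ in $L^1$, and makes it independent of the earlier sum. The hypothesis is symmetric in time, so it also holds for the reversed sequence. Thus, for each end of the sample separately, we may assume that
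\begin{equation}\label{sip}
\max_k\ m_1^{1/10}\sup_{|y-m_1|\le1}\big||W_1|-y^{-1/2}|\mathbb B(y)|\big|=O_P(1).
\end{equation}

Put $T=\log(n/k_n)$. As in Einmahl (1989) and Dierickx and Einmahl (2018), we discard a sparse set of scales on which the approximation is poor. For the $O(T)$ powers of two $N\in[k_n,2n)$, let
$$\pi_N=\eta_N^2+N^{-1/20}+(N/n)^{2/3}.$$
Then $\sum_N\pi_N\le C$. Call $N$ \emph{good} if $\pi_N\le T^{-1/2}$, and \emph{bad} otherwise. There are at most $CT^{1/2}$ bad scales, and each good scale satisfies $T^{10}\le N\le nT^{-3/4}$.

By Gaussian concentration and scaling, $P\{\sup_{N/2\le y\le N}|\mathbb B(y)|^2/y>z\}\le Ce^{-2z/5}$. So, with probability tending to one, this supremum is at most $3\log T$ on all scales and at most $1.5\log T$ on all bad scales. By \eqref{sip}, \eqref{Q} and the upper bound in Lemma \ref{two}, we conclude that $\max_kL^2=O_P(\log T)$ and
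\begin{equation}\label{bad}
P\{-2\log\Lambda_k\le1.6\log T\text{ for all $k$ of bad scale}\}\to1 .
\end{equation}

By \eqref{d1}, Lemma \ref{mom} and Markov's inequality, the probability that $\zeta_n\le1$ and $\delta_1>T^{-1/40}$ on some good scale is at most
$$CT^{1/16}\sum_{N\text{ good}}\pi_N^{5/4}\le CT^{-1/16}.$$
So $\delta_*L^3=o_P(1)$ uniformly on the good scales. On these scales \eqref{Q} gives $|Q_k-|W_1|^2|\le CT^{-3/8}L^2$. By Lemma \ref{two},
\begin{equation}\label{good}
-2\log\Lambda_k=|W_1|^2+o_P(1)\qquad\text{uniformly over $k$ of good scale.}
\end{equation}

Let $Y^-$ and $Y^+$ be the maxima of $|W_1|$ over the $k$ of good scale with $k\le n/2$ and with $k>n/2$, respectively. By scaling, the supremum of $y^{-1/2}|\mathbb B(y)|$ over $[k_n,n]$ obeys \eqref{DE}. Its square is $\{2+o_P(1)\}\log T$, so it is attained on a good scale with probability tending to one. On good scales the approximation error in \eqref{sip} is $O_P(1/T)$. Hence each of $A(T)Y^\pm-D_p(T)$ has the limiting distribution function $\exp(-e^{-x})$.

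For large $n$, the variable $Y^+$ involves only the terms $V_t\ep_t$ with $t>3n/4$. Setting $\ep_t=0$ for $t\le n/2$ changes it by $O_P(\varrho^{n/4})$ and makes it independent of $Y^-$. With \eqref{bad} and \eqref{good}, this gives
$$P\{A(T)(Z_n^*)^{1/2}\le x+D_p(T)\}\to\exp(-2e^{-x}).$$
Finally, $\log\log u(n)=\log T+\log2+o(1)$ implies
$$\frac{x+D_p(\log u(n))}{A(\log u(n))}=\frac{x+\log2+o(1)+D_p(T)}{A(T)},$$
and the theorem follows.
\end{proof}

\noindent\textbf{Proof of Theorem 2:}
\begin{proof}
By \eqref{Q}, $|W_1|\le(2Q_k)^{1/2}+|W_2|$. So $\max_kL^2/(1+Q_k)=O_P(1)$, and the first claim follows from Lemma \ref{two}. The $V_t\ep_t$ are stationary ergodic martingale differences with covariance $\Id$. The other two claims follow from the martingale central limit theorem and its functional form.
\end{proof}

\noindent\textbf{Proof of Theorem 3:}
\begin{proof}
Take the errors of Section 5. Write $w=w_i$, $\nu=\nu_i$ and $n=n_i=\lceil\nu^{5/3}\rceil$, so that $\log\log n\sim w^8$. All bounds below hold with probability tending to one as $i\to\infty$. We write $Y\lesssim y$ if $|Y|\le w^\kappa y$ in this sense for every fixed $\kappa>0$. We write $Y\gtrsim y$ if $Y\ge w^{-\kappa}y$ in the same sense, and $Y\approx y$ if both hold. Every fixed power of $w$ is $\nu^{o(1)}$.

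Let $k$ be the first $t\ge1$ with $\Theta_t\ge\nu^{1/6}/w$. It is geometric with parameter $\{1+o(1)\}/\nu$. So $k\approx\nu$ and $k_n\le k\le n/2$. Since the second atom in \eqref{law} is $w^2$ times less likely than the first, $|\ep_k|\approx\nu^{1/6}/w$. Write $\ell_1=\ell_{[1,k]}$ and $\ell_2=\ell_{(k,n]}$. We shall show that $-\log\Lambda_k\gtrsim w^9$.

\emph{Step 1: the first $k$ observations.} For $t<k$ we have $\ep_t=\ep_t^\circ:=\ep_t\ind\{\Theta_t<\nu^{1/6}/w\}$. The variable $\ep_t^\circ$ is symmetric and bounded by $C\log w$. On the event $|V_1|\le\log w$ it follows that $|V_t|\le C\log w$ for all $1\le t\le k$. Since $V_t$ and $\Theta_t$ are independent,
$$P(|V_k|\le x)\le P(k>y\nu)+2yP(|V_1|\le x)\qquad(x,y>0).$$
As $X_t$ has a density, $P(V_1=0)=0$. Hence $|V_k|\approx1$.

Let $\mathcal D=\{(h,s):|h|\le\nu^{-3/5},\ |s-1|\le\nu^{-2/5}\}$. We claim that, uniformly on $\mathcal D$,
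\begin{equation}\label{bulk}
\Delta:=\sum_{t<k}(s-e_t^2)\approx w^4\nu^{2/3},\qquad\Big|\sum_{t<k}X_t\Big|+\Big|\sum_{t<k}V_te_t\,(1,X_t,e_t^2)\Big|\lesssim\nu^{1/2}.
\end{equation}
Consider first $(h,s)=(0,1)$. By \eqref{law}, $1-E\ep_t^{\circ2}$ is of exact order $w^4\nu^{-1/3}$. The proof of \eqref{max} for degree at most one and $r=2$ uses only second moments, and it bounds all partial sums. Apply it up to time $\nu\log w$ to $X_t$, to $\ep_t^{\circ2}$, and to $V_t(\ep_t^\circ)^j$ for $j=1,2,3$. The only other sum needed is that of $V_tV_t'\ep_t^\circ$. It is a martingale whose increments up to time $k$ are $O(\log^3w)$ when $|V_1|\le\log w$, so Doob's inequality applies. This proves \eqref{bulk} at $(0,1)$. Moving $(h,s)$ within $\mathcal D$ changes $\Delta$ by $\lesssim\nu^{3/5}$ and the other sums by $\lesssim\nu^{2/5}$.

Conditioning on $V_t$ shows that $1$, $X_t$, $\ep_t^2$ and the coordinates of $V_t\ep_t$ are linearly independent. Choose $B$ large. By the ergodic theorem, the vectors $(1,X_t,V_t'e_t,e_t^2-s)'$ with $M_t\le B$ satisfy the hypothesis of Lemma \ref{elem}(b) and (c), uniformly on $\mathcal D$. This is true on $[1,k)$ with $N=k$, and on $(k,n]$ with $N=n$. Also $k^{-1}\sum_{t<k}V_tV_t'\to\Id$ in probability.

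For $(h,s)\in\mathcal D$, put $\om_t=1$ for $t<k$ and $\om_k=\Delta/e_k^2\approx w^6\nu^{1/3}$. By \eqref{bulk}, the error in the constraints is $\lesssim w^5\nu^{1/2}$. Lemma \ref{elem}(b) removes it at a cost $\lesssim w^{10}$. Hence
\begin{equation}\label{l1}
\ell_1(h,s)\lesssim w^6\nu^{1/3}\qquad\text{uniformly on }\mathcal D.
\end{equation}

\emph{Step 2: the null fit lies in $\mathcal D$.} No atom of \eqref{law} with index greater than $i$ occurs for $1\le t\le n$. With those atoms replaced by zero, the errors are bounded by $\nu^{1/3+o(1)}$ and have fourth moment $\nu^{1/3+o(1)}$. By the inequalities of Markov and Doob, the following bounds hold for sums and maxima over $(k,n]$:
\begin{gather*}
\max(|V_t|^2+\ep_t^2)\le\nu^{2/3+o(1)},\qquad\sum(|V_t|^4+\ep_t^4)\le n\nu^{1/3+o(1)},\qquad\sum|V_t\ep_t|^2\lesssim n,\\
\Big|\sum X_t\Big|+\Big|\sum V_t\ep_t\Big|\lesssim n^{1/2},\qquad\Big|\sum(\ep_t^2-1)\Big|\le n^{1/2}\nu^{1/6+o(1)}.
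\end{gather*}
Lemma \ref{elem}(b) gives $\ell_2(0,1)\le\nu^{1/3+o(1)}$. With \eqref{l1}, we get $Z_{H_0,k}\le\nu^{1/3+o(1)}$.

Choose $h$ and $s\in\mathcal S$ with $\ell_1(h,s)+\ell_2(h,s)\le Z_{H_0,k}/2+1$. The optimal weights $\om$ on $(k,n]$ have cost at most $\nu^{1/3+o(1)}$. By Lemma \ref{elem}(a), the bounds above and the ergodic theorem, they satisfy $G(\om)=\Id+o_P(1)$ and
$$n^{-1}\Big|\sum\om_tV_t\ep_t\Big|\le\nu^{-2/3+o(1)},\qquad n^{-1}\Big|\sum\om_t(\ep_t^2-1)\Big|\le\nu^{-1/2+o(1)}.$$
By \eqref{feas}, $(h,s)\in\mathcal D$.

\emph{Step 3: the score multiplier is large.} From now on, $\om$ denotes the optimal weights on $[1,k]$ for this $(h,s)$. They have the form
$$1/\om_t=1+\gamma_t,\qquad\gamma_t=aX_t+b'V_te_t+c(e_t^2-s).$$
By \eqref{l1} and Lemma \ref{elem}(c), $|a|+|b|+|c|\lesssim w^3\nu^{-1/3}$. Hence $\max_{t<k}|\gamma_t|\lesssim w^3\nu^{-1/3}$. The variance equation gives
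$$\om_k(e_k^2-s)=\Delta+\sum_{t<k}(\om_t-1)(s-e_t^2)\approx w^4\nu^{2/3},$$
because the last sum is $\lesssim w^3\nu^{2/3}$. Therefore $\om_k\approx w^6\nu^{1/3}$, $|\om_kV_ke_k|\approx w^5\nu^{1/2}$ and $G(\om)=\Id+o_P(1)$.

Insert $\om_t=1-\gamma_t+O(\gamma_t^2)$, $t<k$, into the equation $\sum_{t\le k}\om_tV_te_t=0$. By \eqref{bulk},
$$\Big|\om_kV_ke_k-\Big(\sum_{t<k}V_tV_t'e_t^2\Big)b\Big|\lesssim\nu^{1/2}.$$
The matrix here has norm $\lesssim\nu$, so $|b|\gtrsim w^5\nu^{-1/2}$.

\emph{Step 4: a better fit under the alternative.} Let $\theta=w^4\nu^{-1/2}b/|b|$. The weights $\om$ violate the constraints for $(h+\theta,s)$ by $O(k|\theta|)$. By Lemma \ref{elem}(b), there are weights $\tilde\om=\om+x$, feasible for $(h+\theta,s)$, with $x_k=0$, $\max|x_t|=o_P(1)$ and $\sum x_t^2\lesssim w^8$. Put $\tilde G=G(\tilde\om)=\Id+o_P(1)$. Keeping $e_t=\ep_t-h'V_t$, we can write feasibility as
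$$\sum\tilde\om_tX_t=0,\qquad\sum\tilde\om_tV_te_t=k\tilde G\theta,\qquad\sum\tilde\om_t(e_t^2-s)=k\theta'\tilde G\theta .$$
Now \eqref{ident} gives
$$\EE(\om)-\EE(\tilde\om)=kb'\tilde G\theta+ck\theta'\tilde G\theta-\sum\rho(\tilde\om_t/\om_t).$$
The first term on the right is $\gtrsim w^9$, the second is $o_P(1)$, and the third is $\lesssim w^8$. Since $Z_{H_1,k}/2\le\EE(\tilde\om)+\ell_2(h,s)$, we conclude that
$$-\log\Lambda_k\ge\EE(\om)-\EE(\tilde\om)-1\gtrsim w^9 .$$
As $\log\log n\sim w^8$, it follows that $Z_n^*/\log\log n\to\infty$ in probability. The critical values for $Z_n^*$ given by Theorem 1 are $\{2+o(1)\}\log\log n$, which proves the last claim.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Akashi, F., Dette, H. and Liu, Y. (2018). Change-point detection in autoregressive models with no moment assumptions. \emph{J. Time Ser. Anal.} 39, 763--786.

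Baragona, R., Battaglia, F. and Cucina, D. (2013). Empirical likelihood for break detection in time series. \emph{Electron. J. Stat.} 7, 3089--3123.

Chuang, C.-S. and Chan, N. H. (2002). Empirical likelihood for autoregressive models, with applications to unstable time series. \emph{Statist. Sinica} 12, 387--407.

Ciuperca, G. and Salloum, Z. (2015). Empirical likelihood test in a posteriori change-point nonlinear model. \emph{Metrika} 78, 919--952.

Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.

Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

Davis, R. A., Huang, D. and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23, 282--304.

Dierickx, G. and Einmahl, U. (2018). A general Darling--Erd\H{o}s theorem in Euclidean space. \emph{J. Theoret. Probab.} 31. arXiv:1608.04549.

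Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d. random variables. \emph{Probab. Theory Related Fields} 82, 241--257.

Gou\"ezel, S. (2010). Almost sure invariance principle for dynamical systems by spectral methods. \emph{Ann. Probab.} 38, 1639--1671.

Horv\'ath, L. (1993). The maximum likelihood method for testing changes in the parameters of normal observations. \emph{Ann. Statist.} 21, 671--680.

Liu, Y., Zou, C. and Zhang, R. (2008). Empirical likelihood ratio test for a change-point in linear regression model. \emph{Comm. Statist. Theory Methods} 37, 2551--2563.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

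Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. \emph{Ann. Statist.} 32, 1192--1214.

Piyadi Gamage, R. D. and Ning, W. (2017). Empirical likelihood for change point detection in autoregressive models. arXiv:1711.09533.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.} 35, 2294--2320.

Zou, C., Liu, Y., Qin, P. and Wang, Z. (2007). Empirical likelihood ratio test for the change-point problem. \emph{Statist. Probab. Lett.} 77, 374--382.
\par\endgroup
\end{document}
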